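\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\MWB}{MWB}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Short Analysis of the Virtual Algorithm on the Hat Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Park \cite{Park} states that the Virtual Algorithm for the Matroid Secretary Problem, with sampling probability $1/2$, accepts each optimal edge of the Hat Graph with probability at least $1/4$. We give a short, self-contained proof. It does not use the order of the weights, so it gives the theorem for all distinct weights on this graph. We also shorten the proofs of two negative results of the same paper: for fixed sampling probability in $(0,1)$, the Virtual Algorithm has no constant ratio on the Modified Hat Graph, and no algorithm has Strong Forbidden Sets of size 1 on all graphic matroids. The last proof extends to ordinary Forbidden Sets, which confirms a conjecture of Park.
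\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
In a secretary problem, weighted elements arrive in random order, and each must be accepted or rejected on arrival. We recall three versions of the problem and then describe the theorem that we reprove.

\subsection{Classical Secretary Problem}
If only one element may be accepted, Dynkin's algorithm \cite{Dynkin} rejects an initial sample and then takes the first element heavier than all of its predecessors. With a suitable sample size it finds the heaviest element with probability at least $1/e$, and this constant cannot be improved.

\subsection{Multiple Choice Secretary Problem}
Kleinberg \cite{Kleinberg} studied the version in which $k$ elements may be accepted. The Virtual Algorithm of Babaioff et al.\ \cite{BIKK2007} keeps a list of the $k$ heaviest elements seen, whether or not they were accepted. It accepts a new element when that element pushes a sample off the list.

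\subsection{Matroid Secretary Problem}
In the Matroid Secretary Problem (MSP) of Babaioff et al.\ \cite{BIKK2018}, the accepted set must be independent in a matroid. Soto et al.\ \cite{STV} obtained the ratio $1/4$ on graphic matroids by their method of Forbidden Sets, which was later extended in \cite{BLSV}. Singla \cite{Singla} obtained $1/4$ on all matroids, and Abdi et al.\ \cite{Abdi} give the optimal ratio $1/e$. These results concern other algorithms and give no bound for the Virtual Algorithm.

The Hat Graph is the standard hard instance for simple rules \cite{BIKK2018}. Bahrani et al.\ \cite{BBSW} proved that a whole class of Greedy Algorithms fails on it. Park \cite{Park} extended the Virtual Algorithm to matroids and separated it from that class by the theorem that it has probability competitive ratio $1/4$ on the Hat Graph. The proof in \cite[Section 4.3]{Park} is the only earlier one that we know.

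\subsection{Overview of the Paper}
Sections \ref{sec:prelim} and \ref{sec:frame} fix notation, and Section \ref{sec:hat} proves the main theorem.

Park's proof works with one particular order of the weights. It writes down the max-weight basis of the arrived edges, examines both arrival orders within a claw, lists forbidden sets in five cases, and then applies the general theorem of \cite{STV}. We instead choose the forbidden edges directly from the current basis, whatever it may be. The fact that a discarded edge never returns to the basis then replaces all comparisons of weights. No formula for the basis is needed, two cases remain, and one integral replaces the general theorem. This also repairs a gap in the list of five cases (Remark \ref{rem:gap}).

Several ideas come from earlier work. Using a sampled claw as a blocker, and aiming for two forbidden edges, are due to Park; claws and a related kind of blocker appear in \cite{BBSW}. The integral is the usual one for secretary problems and appears in the proof of \cite[Lemma 1]{STV}.

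Sections \ref{sec:modified} and \ref{sec:forbidden} treat the two negative results and the conjecture. The main theorem does not depend on them. We do not revisit the results of \cite{Park} on which algorithms are Greedy.

\section{Preliminaries}\label{sec:prelim}

\subsection{Matroid Theory}
We need only graphic matroids. The elements are the edges $E$ of a finite graph, possibly with parallel edges, and the independent sets are the forests. Weights are nonnegative and distinct throughout. We write $X+u$ for $X\cup\{u\}$.

For $X\subset E$, the \emph{max-weight basis} $\MWB(X)$ is the heaviest maximal forest in $X$. The only result we use without proof is the correctness of the greedy algorithm \cite{Kruskal}, in the form of the \emph{cycle rule}:
\begin{quote}
An edge of $X$ lies outside $\MWB(X)$ if and only if it is the lightest edge of some cycle in $X$.
\end{quote}

\subsection{Observations about Matroids}
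A cycle in $X$ is also a cycle in every larger set, so the cycle rule gives
\begin{equation}\label{eq:mono}
\MWB(Y)\cap X\subset \MWB(X)\qquad\text{whenever } X\subset Y .
\end{equation}
In particular, for $u\notin X$, the set $\MWB(X+u)$ is a maximal forest in $\MWB(X)+u$. If $\MWB(X)+u$ has no cycle, the two sets are equal. Otherwise it has exactly one cycle, and $\MWB(X+u)$ is obtained by deleting one edge of that cycle. We say that $u$ \emph{kicks out} this edge. The edge depends only on $X$ and $u$, and \emph{it may be $u$ itself}.

\section{Frameworks for MSP}\label{sec:frame}

\subsection{Continuous Arrival Setting}
The arrival times $t(u)$ of the edges are independent and uniform on $[0,1]$. Let $V_t$ be the set of edges that arrive strictly before time $t$. An algorithm has a fixed \emph{sampling probability} $p\in(0,1)$ and rejects all edges of $S=V_p$, which are called \emph{samples}. Its output $A$ must be a forest. We put $A_t=A\cap V_t$.

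\subsection{Competitive Ratio}
An algorithm has \emph{probability competitive ratio} $\alpha$ if $\Pr[u\in A]\ge\alpha$ for every $u\in\MWB(E)$. It then also has \emph{utility competitive ratio} $\alpha$, meaning that the expected weight of $A$ is at least $\alpha$ times the weight of $\MWB(E)$.

\section{Results}

\subsection{Virtual Algorithm for MSP}

\begin{definition}[From \cite{Park}]
The \emph{Virtual Algorithm} accepts an edge $u$ arriving at time $t\ge p$ if and only if
\begin{enumerate}
\item[(a)] $A_t+u$ is a forest, and
\item[(b)] when added to $V_t$, the edge $u$ kicks out either nothing or a sample.
\end{enumerate}
\end{definition}

Park lists $u\in\MWB(V_t+u)$ as a separate condition. Here it is part of (b): since $u$ is not a sample, it is rejected if it kicks out itself.

\subsection{Virtual Algorithm on Hat Graph}\label{sec:hat}

\begin{definition}
The \emph{Hat Graph} consists of an edge $e_\infty=(v_t,v_b)$ and, for $i=1,\dots,n$, a vertex $v_i$ with edges $t_i=(v_t,v_i)$ and $b_i=(v_b,v_i)$. Each pair $\{t_i,b_i\}$ is a \emph{claw}.
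\end{definition}

The paths from $v_t$ to $v_b$ are $e_\infty$ and the claws. A cycle through one edge of a claw also passes through the other. In \cite{Park} the weights decrease in the order $e_\infty,t_1,\dots,t_n,b_1,\dots,b_n$; we allow any order.

\begin{lemma}\label{lem:block}
If $\MWB(V_t)$ contains a claw $C\subset S$, then $A_t$ contains no claw.
\end{lemma}
\begin{proof}
Suppose that $K\subset A_t$ is a claw, and let $w$ be its later edge. Just before $w$ arrives, the max-weight basis contains $C$, by \eqref{eq:mono}. It also contains the earlier edge of $K$, which is not yet on any cycle. So $w$ kicks out an edge of the cycle $C\cup K$. By \eqref{eq:mono} this edge is not in $C$, because $C$ is still in the basis at time $t$. Hence it is in $K$ and is not a sample. By (b), $w$ is rejected, a contradiction.
\end{proof}

\begin{proposition}\label{prop:two}
Let $X\subset E$ and $u\notin X$ satisfy $u\in\MWB(X+u)$. There is a set $F\subset X$ of at most two edges such that $u$ is accepted whenever it arrives at a time $t\ge p$ with $V_t=X$ and $F\subset S$.
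\end{proposition}
\begin{proof}
By hypothesis, $u$ does not kick out itself.

\emph{Case 1: $u$ belongs to a claw $\{u,u'\}$.} Let $F$ consist of $u'$, if it is in $X$, and the edge that $u$ kicks out, if there is one. If $F\subset S$, then (b) holds, and (a) holds because $u'\notin A_t$.

\emph{Case 2: $u=e_\infty$.} If $X$ does not connect $v_t$ to $v_b$, then $u$ closes no cycle, and $F=\emptyset$ works. Otherwise $\MWB(X)$ connects them too, so it contains a claw; let $F$ be this claw. Then $u$ kicks out an edge of $F$. If $F\subset S$, then (b) holds, and (a) holds by Lemma~\ref{lem:block}.
\end{proof}

The main theorem follows.

\begin{theorem}\label{thm:main}
On the Hat Graph with any distinct weights, the Virtual Algorithm accepts each edge of $\MWB(E)$ with probability at least $p(1-p)$. In particular, with $p=1/2$ it has probability competitive ratio $1/4$.
\end{theorem}
\begin{proof}
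Let $u\in\MWB(E)$, and condition on $t(u)=t\ge p$ and on $V_t=X$. By \eqref{eq:mono}, $u\in\MWB(X+u)$, so Proposition \ref{prop:two} provides a set $F$ that depends only on $X$ and $u$. The arrival times of the edges of $X$ are independent and uniform on $[0,t)$, so $F\subset S$ with probability at least $(p/t)^2$. Therefore
\[
\Pr[u\in A]\ \ge\ \int_p^1 \frac{p^2}{t^2}\,dt\ =\ p(1-p). \qedhere
\]
\end{proof}

\begin{remark}\label{rem:gap}
For the edges of a claw, the five cases in \cite[Section 4.3.2]{Park} check condition (b) but not condition (a), which can fail. Take $n=3$ with Park's weights and $S=\{b_2\}$, and let the next arrivals be $t_3,b_3,t_2,b_1,t_1$. The forbidden set listed for $t_1$ is $\{b_2\}$, and it has been sampled. However, $t_3,b_3,b_1$ close no cycle on arrival and are accepted, so $t_1$ is rejected. The edge $u'$ in Case 1 prevents this.
\end{remark}

\subsection{Virtual Algorithm on Modified Hat Graph}\label{sec:modified}

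\begin{definition}[From \cite{Park}]
The \emph{Modified Hat Graph} consists of $e_\infty=(v_t,v_b)$ and, for $i=1,\dots,n$, two vertices $v_{i,1},v_{i,2}$ with edges
\[
1_i=(v_t,v_{i,2}),\quad 2_i=(v_t,v_{i,1}),\quad 3_i=(v_{i,1},v_{i,2}),\quad 4_i=(v_b,v_{i,2}).
\]
The weights decrease in the order $e_\infty,4_1,\dots,4_n,3_1,\dots,3_n,2_1,\dots,2_n,1_1,\dots,1_n$.
\end{definition}

We use the arrival pattern of \cite[Section 4.4]{Park}. Looking for it at consecutive indices leaves a single family of independent events, and the cycle rule spares us from locating a path in the basis.

\begin{theorem}
For fixed $p\in(0,1)$, the Virtual Algorithm on the Modified Hat Graph accepts $e_\infty$ with probability tending to $0$ as $n\to\infty$. Thus it has no constant probability competitive ratio. If $e_\infty$ carries a $1-o(1)$ fraction of the total weight, it has no constant utility competitive ratio either.
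\end{theorem}
\begin{proof}
Condition on $t(e_\infty)=t>p$. Call an even index $i$ \emph{bad} if
\[
2_{i-1},\,3_{i-1},\,4_{i-1},\,2_i\in S\qquad\text{and}\qquad p<t(1_i)<t(3_i)<t(4_i)<t .
\]
The even indices are bad independently, each with probability $p^4(t-p)^3/6$.

Suppose that $i$ is bad. Then $1_i$ is the first edge to arrive at $v_{i,2}$, so it is accepted. Just before $4_i$ arrives, the only cycle through $2_i$ is $\{1_i,2_i,3_i\}$, whose lightest edge is $1_i$. Just after, $2_i$ is the lightest edge of the cycle $\{2_{i-1},3_{i-1},4_{i-1},4_i,3_i,2_i\}$. So $4_i$ kicks out the sample $2_i$. Hence either $4_i$ is accepted, or its ends are already connected by accepted edges. In both cases $A_t$ connects $v_t$ to $v_b$, and $e_\infty$ is rejected. It follows that
\[
\Pr[e_\infty\in A]\ \le\ \int_p^1\Bigl(1-\frac{p^4(t-p)^3}{6}\Bigr)^{\lfloor n/2\rfloor}dt ,
\]
which tends to $0$ by bounded convergence.
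\end{proof}

\subsection{More About Forbidden Sets}\label{sec:forbidden}
We now consider arbitrary algorithms in the setting of Section \ref{sec:frame}.

\begin{definition}[From \cite{STV, Park}]
An algorithm has \emph{Forbidden Sets} of size $k$ if there are sets $\F(X,Y,u)\subset X$ of size at most $k$, for all $Y\subset E$, $u\in\MWB(Y)$ and $X\subset Y\setminus\{u\}$, with the following property. If $u\notin S$ and $V_{t(u)}+u=Y$, then $u$ is accepted provided that
\[
w\notin\F(V_{t(w)}+w,\,Y,\,u)\qquad\text{for every } w\in V_{t(u)}\setminus S .
\]
It has \emph{Strong Forbidden Sets} of size $k$ if there are sets $\F(Y,u)\subset Y\setminus\{u\}$ of size at most $k$ such that, in the same situation, $u$ is accepted provided that $\F(Y,u)\subset S$.
\end{definition}

In this language, Proposition \ref{prop:two} gives Strong Forbidden Sets of size 2 on the Hat Graph. Under either definition, the first edge $u$ after the samples is accepted if $u\in\MWB(S+u)$.

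As in \cite[Section 4.5]{Park}, we apply this observation to a \emph{doubled triangle}. It consists of a triangle $T=\{a,b,c\}$ with lightest edge $c$, and parallel edges $a^+,b^+,c^+$ that are heavier than all edges of $T$. Thus $\MWB(T)=\{a,b\}$, and $x^+\in\MWB(T+x^+)$ for each $x\in T$. We write $(S\mid w_1,\dots,w_m)$ for a run with samples $S$ and next arrivals $w_1,\dots,w_m$. Each such run has positive probability.

\begin{theorem}\label{thm:strong}
No algorithm with $p\in(0,1)$ has Strong Forbidden Sets of size 1 on the doubled triangle.
\end{theorem}
\begin{proof}
Suppose that one does. Write $\{a,c\}=\{x,y\}$ so that $\F(T,b)\subset\{x\}$, and choose $f\in T$ with $\F(T+x^+,x^+)\subset\{f\}$. If $f=x$, then the run $(x\mid y,b,x^+)$ accepts the cycle $\{y,b,x^+\}$. Otherwise $T=\{f,x,g\}$ for some $g$, and the run $(f\mid x,g,x^+)$ accepts the cycle $\{x,x^+\}$.
\end{proof}

Park conjectured that ordinary Forbidden Sets of size 1 are also impossible on general graphic matroids. One more run proves this.

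\begin{theorem}
No algorithm with $p\in(0,1)$ has Forbidden Sets of size 1 on the doubled triangle.
\end{theorem}
\begin{proof}
Suppose that one does. For $x\in T$, say that $x^+$ \emph{forbids $w$ at $X$} if $w\in\F(X,T+x^+,x^+)$.

The edge $c^+$ forbids at most one of $a,b$ at $T$. Our assumptions are symmetric in $a$ and $b$, so we may assume that it does not forbid $b$. The run $(b,c\mid a,a^+)$ accepts $a$ and must therefore reject $a^+$, so $a^+$ forbids $a$ at $T$. Thus neither $a^+$ nor $c^+$ forbids $b$ at $T$.

Write $\{a,c\}=\{x,y\}$ so that $\F(\{a,c\},T,b)\subset\{x\}$. The run $(y\mid x,b,x^+)$ accepts $x$ and must therefore reject $x^+$. Since $x^+$ does not forbid $b$ at $T$, it forbids $x$ at $\{a,c\}$, and so it does not forbid $y$ there. Now the run $(x\mid y,b,x^+)$ accepts all of $y$, $b$ and $x^+$, which form a cycle.
\end{proof}

\section{Conclusion}
The ratio $1/4$ of the Virtual Algorithm on the Hat Graph comes from the shape of the graph and holds for every order of the weights. A sampled claw that stays in the basis forces each claw completed in the meantime to lose one of its own edges. On general graphic matroids, the size 2 achieved in \cite{STV} is the smallest possible for Forbidden Sets. We have not addressed Park's other conjecture, that some algorithm has Strong Forbidden Sets of size 2 on all graphic matroids.

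\end{document}
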